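\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\prox}{prox}

\title{\textbf{The Optimal Rate of Residual Compression\\ When Workers Miss Broadcasts}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DORE algorithm broadcasts compressed model residuals and converges linearly, provided that every worker receives every residual. We ask what is possible when each worker misses each broadcast with probability $\eps$. For unbiased compressors of relative variance $C$, we determine the best guarantee on the workers' models that a linear-span method can give on strongly convex problems, uniformly in the number $n$ of workers. After $K$ broadcasts it is $\Theta(K^{-\theta})$, where
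\[
\theta=\max\Big\{1,\ \frac{\log(1+1/C)}{\log(1/(1-\eps))}\Big\}.
\]
The phase transition occurs when $\eps$ equals $1/(1+C)$, the model step size of DORE. For fixed $n$, acknowledgements restore linear convergence, but a slowdown by a factor of $n$ is unavoidable, up to logarithms. Both lower bounds hold even if the master knows all misses in advance. Replaying old compressed messages improves the uniform rate to $\exp(-\widetilde\Theta(\sqrt K))$, which is still not linear. The lower bounds rest on a new moment inequality for the distance from a vector to the span of a random subset of a triangular system.
\end{abstract}

\section{Introduction}
In data-parallel learning, a master and $n$ workers solve
\begin{equation}\label{eq:problem}
\min_{x\in\RR^d}\ f(x)+R(x),\qquad f=\frac1n\sum_{i=1}^n f_i,
\end{equation}
where worker $i$ holds $f_i$ and $R$ is a closed proper convex regularizer. DORE, due to Liu, Li, Tang and Yan~\cite{dore}, compresses the traffic in both directions. Its master broadcasts a compressed residual $\hat q^k$, and each worker adds $\beta\hat q^k$ to its copy of the model. With exact gradients the residuals vanish, so do their compression errors, and all copies converge linearly at a rate that does not deteriorate with $n$.

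Liu et al.\ point out that the copies must agree, and they arrange this by a common initialization. Agreement also requires that nobody ever misses a message. When the full model is broadcast, the next broadcast repairs a miss. In DORE, a worker differs from the master by the sum of the updates it has missed, and no step of the algorithm corrects this difference. The master could add redundancy, but each redundant vector is itself compressed and brings a new error. This raises the following question.
\begin{quote}
\emph{How fast can compressed broadcasts bring the workers to the solution if each worker occasionally misses one?}
\end{quote}
We answer it in the linear-span model, which is the standard setting for lower bounds with compression. Our contributions are as follows.
\begin{itemize}
\item We prove that the optimal error, uniformly in $n$, is $\Theta(K^{-\theta})$, with no logarithmic gap. An algorithm that broadcasts residuals along a forest attains it without acknowledgements.
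\item For fixed $n$ and small $\delta$, we prove that error $\delta$ takes $n\log(1/\delta)$ broadcasts, up to a factor $O(\log^4 n)$. At high accuracy, an unreliable broadcast is therefore hardly better than serving the workers one at a time.
\item We show that repeating a compressed message verbatim is superpolynomially better than any use of fresh compression, but still cannot give a linear rate uniformly in $n$.
\end{itemize}

\section{Background}
\textbf{Bidirectional compression.}
DORE combines the gradient residuals of DIANA~\cite{diana} with model residuals. Its dependence on the condition number and the compression constants has been improved by MCM~\cite{mcm}, EF21-P~\cite{ef21p} and the accelerated methods 2Direction~\cite{twodir} and BiCoLoR~\cite{bicolor}. These analyses assume reliable delivery. So do the lower bounds for compressed communication in~\cite{huang,he}, which in the strongly convex case are exponentially small in the number of rounds.

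\textbf{Absent workers and lost packets.}
Artemis~\cite{artemis} allows partial participation and brings a returning worker up to date by a separate transmission. DoCoFL~\cite{docofl} supplies anchor models, which its convergence theorem takes to be uncompressed. Yu et al.~\cite{yu} study packet loss without compression, and Magn\'usson et al.~\cite{magnusson} protect quantized messages by retransmission. We know of no earlier result on the best rate achievable when the repair must itself use the compressed, unreliable broadcast.

\textbf{Coding and filtering with erasures.}
Sending a vector through several lossy descriptions is multiple-description coding. There, noise-shaping schemes are known to amplify noise at receivers with irregular erasure patterns, and binning avoids this~\cite{mashiach}. Power laws arise from the competition between exponential growth and runs of erasures in Kalman filtering of a fixed linear system~\cite{mo}. Our bounds must hold over all time-varying schemes of growing dimension.

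\textbf{Sources of the techniques.}
Theorem~\ref{thm:moment} was suggested by Karger's sampling theorem for matroids~\cite{karger}, although its proof is different. The proof of Theorem~\ref{thm:fixed} adapts the counting of matrices with sparse row and column bases from~\cite{grw}, and its real version~\cite{alon}, to approximate linear dependence. The forest is analyzed by the second-moment method for percolation on trees~\cite{lyons}. Our uplink and its Lyapunov function follow DIANA and DORE, and the master keeps an uncompressed model as in MCM and EF21-P.

\section{Residual Compression with Missed Broadcasts}
We use the compression assumption of~\cite{dore} and add one on delivery.

\begin{assumption}\label{as:Q}
The master's compressor satisfies $\EE Q(x)=x$ and $\EE\|Q(x)-x\|^2\le C\|x\|^2$, where $C>0$. The workers' compressors $Q_i$ satisfy the same conditions with a constant $C_q\ge0$. Each call uses fresh randomness.
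\end{assumption}

\begin{assumption}\label{as:miss}
A round contains one broadcast. Each worker misses it with probability $\eps\in(0,1)$, independently across workers and rounds and independently of the compressors' randomness. A worker knows which rounds it has missed. The uplink is reliable.
\end{assumption}

Throughout, we write
\[
\beta=\frac1{1+C},\qquad \rho=1-\beta=C\beta,\qquad p=1-\eps,\qquad
\theta=\max\Big\{1,\frac{\log\rho}{\log p}\Big\}.
\]
A received residual contracts the squared error by $\rho$, because
\begin{equation}\label{eq:contract}
\EE\|v-\beta Q(v)\|^2\le(\rho^2+\beta^2C)\|v\|^2=\rho\|v\|^2 .
\end{equation}

\begin{definition}\label{def:span}
In a \emph{span method}, each node holds a linear subspace of $\RR^d$, initially $\{0\}$. For any $y$ in its subspace, worker $i$ may adjoin $\nabla f_i(y)$ or send $Q_i(y)$ to the master. For any $y$ in its subspace, the master may adjoin $\prox_{\gamma R}(y)$ with any $\gamma>0$. In round $k$ it chooses $q^k$ in its subspace and broadcasts $Q(q^k)$. Each message is adjoined by its sender and by everyone who receives it. After $K$ rounds, worker $i$ outputs a vector $\hat x_i$ in its subspace, and the error is
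\[
\Err=\frac1n\sum_{i=1}^n\EE\|\hat x_i-x^*\|^2 ,
\]
where $x^*$ solves~\eqref{eq:problem}. The choices may depend on the whole history and on all past and future misses.
\end{definition}

This class contains DORE started at zero. It also allows momentum, error compensation, unlimited local steps and acknowledgements.

\subsection{The Proposed Algorithm}
Algorithm~\ref{alg} keeps the uplink of DORE and replaces its single broadcast by a synchronization routine. We set
\[
\kappa=\frac L\mu,\qquad \alpha=\frac1{1+C_q},\qquad \gamma=\frac{\alpha}{12L},\qquad \tau=\frac{\gamma\mu}4,\qquad \zeta=1-\tau,
\]
where $L$ and $\mu$ are the smoothness and strong convexity constants.

\begin{algorithm}[ht]
\caption{Residual compression with synchronization}\label{alg}
\begin{algorithmic}[1]
\STATE Set $x^0=\hat x_i^0=h^0=h_i^0=0$.
\FOR{$t=0,\dots,T-1$}
\STATE Worker $i$ sends $\hat\Delta_i^t=Q_i(\nabla f_i(\hat x_i^t)-h_i^t)$ and sets $h_i^{t+1}=h_i^t+\alpha\hat\Delta_i^t$.
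\STATE The master sets $\hat\Delta^t=\frac1n\sum_i\hat\Delta_i^t$, $\hat g^t=h^t+\hat\Delta^t$ and $h^{t+1}=h^t+\alpha\hat\Delta^t$.
\STATE The master sets $x^{t+1}=\prox_{\gamma R}(x^t-\gamma\hat g^t)$.
\STATE One of the routines below updates each $\hat x_i^t$ to $\hat x_i^{t+1}$.
\ENDFOR
\STATE Worker $i$ outputs $\hat x_i^T$.
\end{algorithmic}
\end{algorithm}

\textbf{Forest.}
Each worker obtains an estimate of $v=x^{t+1}-x^t$ and adds it to its model. Suppose first that $\eps<\beta$. For a depth $s$ and $1\le j\le s$, let $N_j$ be the least power of two that is at least $p^{-(s+j)/2}$. Take $N_1$ roots, at depth $1$, and give every node of depth $j<s$ exactly $N_{j+1}/N_j$ children. In order of depth, the master broadcasts for each node $a$ the vector
\[
\hat q_a=Q\Big(v-\beta\sum_{b\text{ a strict ancestor of }a}\hat q_b\Big).
\]
A worker picks a longest path from a root whose messages it has all received, with a fixed rule for ties. Its estimate is $\beta$ times the sum of these messages.

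If $\eps\ge\beta$, the forest consists of $N$ isolated roots, and the estimate is the sum of the received messages divided by $pN$.

\begin{lemma}\label{lem:forest}
For every $\delta\in(0,1]$, one can choose $s$ or $N$ so that the routine takes $O(\delta^{-1/\theta})$ rounds and each estimate has mean squared error at most $\delta\|v\|^2$. The implied constant depends only on $C$ and $\eps$.
\end{lemma}

Iteration $t$ uses the accuracy $\delta_t=\tau^2\zeta^{T-t/2}/(768\kappa^2)$.

\textbf{Round robin.}
Each worker in turn is served for $m$ rounds. In each of them the master broadcasts $Q(x^{t+1}-\hat x_i)$. If worker $i$ receives the message, it adds $\beta$ times the message to $\hat x_i$ and acknowledges it with one bit. The master thus always knows $\hat x_i$.

\textbf{Replay.}
The master keeps a reference model $y$, initially zero, and performs $m$ updates $y\leftarrow y+\beta Q(x^{t+1}-y)$. It broadcasts each compressed vector $N$ times. A worker applies the same increment if it receives at least one copy. This routine goes beyond Definition~\ref{def:span}, since the copies are not compressed afresh. The values of $m$ and $N$ are given in Appendix~\ref{app:upper}.

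\subsection{Discussion}
\textbf{The exponent.}
A chain of $s$ residuals gives error $\rho^s$ and arrives intact with probability $p^s$. About $p^{-s}$ chains are therefore needed, and eliminating $s$ gives the exponent $\log\rho/\log p$. Disjoint chains would cost about $sp^{-s}$ rounds. The forest shares prefixes and removes the factor $s$.

\textbf{The accuracy schedule.}
Early residuals are large, and the workers never correct their errors. They consequently receive the most protection. The costs of the iterations decrease geometrically, so the total cost has the order of the first.

\textbf{Scope.}
The lower bounds concern the workers' models, which DORE returns as its output. They do not concern an output held only by the master. Methods that use the internal form of a compressed message, for example by applying an erasure code to its bits, are not span methods. Our results show that a uniform linear rate requires some such step outside the span model.

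\section{Convergence Analysis}
\begin{assumption}\label{as:f}
Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$. Gradients are exact, and the problem is scaled so that
$\|x^*\|^2+\frac1{nL^2}\sum_i\|\nabla f_i(x^*)\|^2\le2$.
\end{assumption}

Upper bounds hold for every instance satisfying Assumptions~\ref{as:Q}--\ref{as:f}, with constants depending only on $\kappa,C_q,C,\eps$. Constants in lower bounds depend only on $C,\eps$. The positive constant $c$ may change between statements. All proofs are in Appendix~\ref{app}.

All lower bounds use the following \emph{hard instance}. Let $n$ be even, $d\ge2K(K+1)$ and $R=0$. Half of the workers have $f_i(x)=\frac L2\|x-2e_1\|^2$. The others, called \emph{uninformed}, have $f_i(x)=\frac L2\|x\|^2$. Thus $x^*=e_1$. The uplink is uncompressed, and
\begin{equation}\label{eq:hardQ}
Q(q)=q+\sqrt C\,\|q\|\,w,\qquad w\text{ uniform on }\{\pm e_1,\dots,\pm e_d\}.
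\end{equation}
This instance satisfies Assumptions~\ref{as:Q} and~\ref{as:f} for every $C_q\ge0$ and $\mu\le L$.

\subsection{A moment inequality}
Let $w_0,\dots,w_K$ be orthonormal and let $\cV_k=\spn\{w_0,\dots,w_k\}$. A \emph{$C$-system} is a sequence
\[
m_k=w_k+v_k,\qquad v_k\in\cV_{k-1},\qquad \|v_k\|^2\le 1/C,\qquad k=1,\dots,K.
\]
Here $w_0$ represents the solution, $v_k$ the $k$th vector to be compressed, and $w_k$ its compression error. For $S\subseteq[K]$, let $D(S)$ be the squared distance from $w_0$ to $\spn\{m_k:k\in S\}$. It is positive because $w_0,m_1,\dots,m_K$ are linearly independent.

\begin{theorem}\label{thm:moment}
Let $0<\nu\le1$, and let $S$ contain each index independently with a probability $p\le\rho^\nu$. Then every $C$-system satisfies
\[
\EE\,D(S)^{-\nu}\le K+1 .
\]
\end{theorem}

The choice $\nu=1/\theta$ is always allowed, and Jensen's inequality then gives $\EE D(S)\ge(K+1)^{-\theta}$.

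\begin{remark}
The phenomenon is not special to~\eqref{eq:hardQ}. Take any compressor with equality in Assumption~\ref{as:Q}, such as stochastic sparsification. Suppose that each $q^k$ is a fixed linear combination of a unit vector $x^*$ and earlier broadcasts, and that a worker combines what it receives with scalar weights depending only on its misses. In $L^2$, the compression errors are orthogonal to each other and to $x^*$. The rescaled nonzero broadcasts are therefore a $C$-system in $L^2$, and the worker's error is at least $(K+1)^{-\theta}$ in every dimension.
\end{remark}

\subsection{The case of many workers}
\begin{theorem}\label{thm:many}
\textup{(a)} For every $n$ and $K$, Algorithm~\ref{alg} with the forest routine and a suitable $T$ achieves $\Err=O(K^{-\theta})$ within $K$ rounds.

\textup{(b)} There is a constant $c$ such that, if $n\ge cK^2\log(K+1)$, every span method on the hard instance has
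\[
\Err\ge\tfrac18\,\big(4(K+1)\big)^{-\theta}.
\]
\end{theorem}

\begin{corollary}
The minimax error of span methods, with the worst case taken over $n$, $d$, the objectives and the compressors, is $\Theta(K^{-\theta})$.
\end{corollary}

\begin{remark}
When $\eps\ge\beta$, no scheme improves on the order $1/K$ obtained by averaging independent compressions. For $C=99$ this happens at a miss rate of $1\%$. For $C=7.5$, the constant of the $\infty$-norm quantizer with blocks of size $256$ used in~\cite{dore}, a miss rate of $5\%$ gives $\theta\approx2.44$.
\end{remark}

\subsection{The case of a fixed number of workers}
Some condition on $n$ is necessary in Theorem~\ref{thm:many}(b), since the master can serve the workers separately. At high accuracy, this is nearly optimal.

\begin{theorem}\label{thm:fixed}
\textup{(a)} Algorithm~\ref{alg} with the round-robin routine achieves $\Err=O(e^{-cK/n})$ within $K$ rounds.

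\textup{(b)} For every even $n$ and every $K$, every span method on the hard instance has
\[
\Err\ge\tfrac38\exp\big(-c\,\lceil K/n\rceil\log^4n\big).
\]
\end{theorem}

\begin{corollary}
There is a constant $c$ such that, for even $n$ and $\log(1/\delta)\ge c\log^4n$, the worst-case number of rounds that span methods need to reach error $\delta$ is $O(n\log(1/\delta))$ and $\Omega(n\log(1/\delta)/\log^4n)$.
\end{corollary}

\subsection{The case with replays}
A \emph{span method with replays} may also use any round to repeat an earlier broadcast exactly.

\begin{theorem}\label{thm:replay}
\textup{(a)} For every $n$, Algorithm~\ref{alg} with the replay routine achieves $\Err=O(e^{-c\sqrt K})$ within $K$ rounds.

\textup{(b)} If $K$ is large enough, and $n$ is large enough in terms of $K$ and $\eps$, every span method with replays on the hard instance has
\[
\Err\ge\tfrac18\exp\Big(-2\sqrt{\log(1/\eps)\log(1/\rho)\,K\log(K+1)}\Big).
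\]
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}\hline
Setting & Upper bound & Lower bound\\\hline
No misses (DORE~\cite{dore}) & $e^{-\Omega(K)}$ & \\\hline
Misses, uniformly in $n$ & $O(K^{-\theta})$ & $\Omega(K^{-\theta})$\\\hline
Misses, fixed $n$, $K\to\infty$ & $e^{-\Omega(K/n)}$ & $e^{-O(K\log^4n/n)}$\\\hline
Misses and replays, uniformly in $n$ & $e^{-\Omega(\sqrt K)}$ & $e^{-O(\sqrt{K\log K})}$\\\hline
\end{tabular}
\caption{Error of the workers' models after $K$ compressed broadcasts.}
\end{table}

\section{Conclusion}
The linear rate of residual compression depends on reliable delivery. Any positive miss probability makes the best uniform rate of span methods polynomial, with an exponent determined by the miss probability and the compression variance alone. For a fixed number of workers, a linear rate survives but is slower by a factor of almost $n$.

Three questions remain open. We do not know whether $n\gtrsim K^2\log K$ in Theorem~\ref{thm:many} can be weakened to $n\ge K^{1+o(1)}$. Theorems~\ref{thm:fixed} and~\ref{thm:replay} have logarithmic gaps. Finally, we have not optimized the dependence on $\kappa$ and $C_q$.

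\appendix
\section{Supplementary materials}\label{app}
We use two published facts.
\begin{itemize}
\item[(F1)] A list of $m$ real polynomials of degree at most $g\ge1$ in $v\ge1$ variables has at most $(8egm)^v$ sign patterns in $\{-,0,+\}^m$. If each $P_S$ is such a polynomial, the family of sets $\{S:P_S(a)\le0\}$, indexed by $a\in\RR^v$, has VC dimension $O(v\log(g+1))$~\cite{warren,gj}.
\item[(F2)] For a family of VC dimension $V\ge1$ and $N$ independent, identically distributed samples, the expected largest difference between empirical frequency and probability is $O(\sqrt{V/N})$~\cite[Theorem 8.3.23]{vershynin}.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:moment}}
We reveal $S$ backwards in time. For $y\in\cV_k$, let $A_k(y)$ be the minimum of $\|y'\|^2$ over all $y'\in\cV_K$ whose orthogonal projection on $\cV_k$ is $y$ and which are orthogonal to every $m_j$ with $j\in S$ and $j>k$. The constraints can be satisfied one coordinate at a time, so $A_k$ is a positive definite quadratic form. We identify it with its matrix. It depends only on $S\cap\{k+1,\dots,K\}$, and
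\[
A_K=I_{K+1},\qquad
A_0=\min\{\|y\|^2:\langle y,w_0\rangle=1,\ y\perp m_j\text{ for }j\in S\}=1/D(S).
\]

Fix $k$ and condition on $S\cap\{k+1,\dots,K\}$. Completing the square gives $N\succ0$, a vector $z$ and a scalar $a>0$ such that
\[
A_k(y+tw_k)=y^\top Ny+(z^\top y+at)^2\qquad(y\in\cV_{k-1},\ t\in\RR).
\]
If $k\notin S$, then $t$ is free and $A_{k-1}=N$. If $k\in S$, then $t=-v_k^\top y$ and $A_{k-1}$ equals
\[
A^+=N+(z-av_k)(z-av_k)^\top .
\]
For $s>0$ put $\psi_s(A)=\log\det(I+A/s)$. The matrix $A_k$ is a rank-one update of $N\oplus0$, so the matrix determinant lemma gives
\begin{align*}
\psi_s(A^+)-\psi_s(N)&=\log\big(1+(z-av_k)^\top(N+sI)^{-1}(z-av_k)\big),\\
\psi_{\rho s}(A_k)-\psi_{\rho s}(N)&=\log\Big(1+z^\top(N+\rho sI)^{-1}z+\frac{a^2}{\rho s}\Big).
\end{align*}
For $P\succ0$, the function $x^\top P^{-1}x=\max_y(2x^\top y-y^\top Py)$ is subadditive in the pair $(x,P)$. Splitting $N+sI=(N+\rho sI)+\beta sI$, we obtain
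\[
(z-av_k)^\top(N+sI)^{-1}(z-av_k)\le z^\top(N+\rho sI)^{-1}z+\frac{a^2\|v_k\|^2}{\beta s}.
\]
Since $\|v_k\|^2/\beta\le1/(C\beta)=1/\rho$, it follows that
\begin{equation}\label{eq:logdet}
\psi_s(A^+)-\psi_s(N)\le\psi_{\rho s}(A_k)-\psi_{\rho s}(N).
\end{equation}

For $0<\nu<1$, scaling shows that $\int_0^\infty s^{\nu-1}\log(1+\lambda/s)\,ds=c_\nu\lambda^\nu$ with $0<c_\nu<\infty$. Integrating~\eqref{eq:logdet} against $s^{\nu-1}ds$ gives
$\tr(A^+)^\nu-\tr N^\nu\le\rho^{-\nu}(\tr A_k^\nu-\tr N^\nu)$, where matrix powers are taken before the trace. Equivalently,
\begin{equation}\label{eq:trace}
\rho^\nu\tr(A^+)^\nu+(1-\rho^\nu)\tr N^\nu\le\tr A_k^\nu .
\end{equation}
This extends to $\nu=1$ by continuity. As $A^+\succeq N$ and $p\le\rho^\nu$, the conditional expectation of $\tr A_{k-1}^\nu$ is at most the left side of~\eqref{eq:trace}. Hence $\EE A_0^\nu\le\tr A_K^\nu=K+1$. \qed

\subsection{Proof of Theorem~\ref{thm:many}(b)}\label{app:many}
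We first give a reduction that is shared by all three lower bounds. In the hard instance, put $w_0=e_1$, and let $w_k$ be the random vector in the $k$th call of~\eqref{eq:hardQ}. Let $\mathcal G$ be the event that $w_0,\dots,w_K$ are orthonormal. It is independent of the misses, and
\[
\PP(\mathcal G)\ge1-\frac{K(K+1)}{2d}\ge\frac34 .
\]

Work on $\mathcal G$. By induction, the subspace of every node lies in $\cV_{k-1}$ before the $k$th call. If $q^k\ne0$, the broadcast is a multiple of $m_k=w_k+q^k/(\sqrt C\|q^k\|)$. If $q^k=0$, put $m_k=w_k$. This defines a $C$-system. The gradients of an uninformed worker do not enlarge its subspace. If $S_i$ is the set of messages it receives, then
\begin{equation}\label{eq:reduce}
\|\hat x_i-x^*\|^2\ge D(S_i).
\end{equation}
The system may depend on the misses, so we need a bound for all $C$-systems at once.

Let $\delta=(4(K+1))^{-\theta}$. For a fixed system, Theorem~\ref{thm:moment} with $\nu=1/\theta$ and Markov's inequality give $\PP(D(S)\le\delta)\le1/4$. The condition $D(S)\le\delta$ is equivalent to
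\[
\det\mathrm{Gram}(w_0,(m_k)_{k\in S})-\delta\det\mathrm{Gram}((m_k)_{k\in S})\le0 .
\]
The left side is a polynomial of degree at most $2K$ in the $K(K+1)/2$ coordinates of $v_1,\dots,v_K$ in the basis $(w_j)$. By (F1), these events form a family of VC dimension $O(K^2\log(K+1))$.

By (F2) and Markov's inequality, if $c$ is large enough, the following holds with probability at least $3/4$: for every system, at most half of the uninformed workers have $D(S_i)\le\delta$. This event and $\mathcal G$ hold together with probability at least $1/2$. At least $n/4$ workers then have squared error above $\delta$, so $\Err\ge\delta/8$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}(b)}
We split time into windows of $n$ rounds and bound the progress in each window. Call an $n\times n$ matrix $M$ \emph{admissible} if it is lower triangular with unit diagonal and each row has squared norm at most $1/\rho=1+1/C$. For $S\subseteq[n]$, put
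\[
\sigma_M(S)=\min\{\|M^\top\lambda\|:\|\lambda\|=1,\ \operatorname{supp}\lambda\subseteq S\},\qquad
\phi_M(S)=\max\{0,-\log\sigma_M(S)\},
\]
with $\sigma_M(\emptyset)=\infty$. We need three lemmas.

\begin{lemma}\label{lem:adm}
Let $n\ge2$ and let $M$ be admissible.

\textup{(i)} For $H>0$, at most $n/(2\rho H)$ singular values of $M$ are at most $e^{-H}$. In particular, $\phi_M(S)\le n/(2\rho)$.

\textup{(ii)} Let $J\subseteq[n]$ contain each index independently with probability $\eta\in(0,1/2]$. Then $\phi_M(J^c)=O(\eta^{-1}\log n)$ with probability at least $3/4$.
\end{lemma}
\begin{proof}
(i) Suppose there are $r$ such singular values. Bounding each of the others by $\sigma\le e^{\sigma^2/2}$ gives $1=\det M\le e^{-rH}e^{n/(2\rho)}$.

(ii) Read the rows of $M$ as vectors in the basis $w_1,\dots,w_n$, and add $w_0$ to row $j$. The result is a $C'$-system with $C'=\rho$. Denote its distance function by $D_j$, and put $\rho'=\rho/(1+\rho)<1/2$. Choose $\nu\in(0,1)$ with $(\rho')^\nu=1-\eta$, so that $1/\nu=O(1/\eta)$.

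If $J^c$ is nonempty, a unit vector $\lambda$ attaining $\sigma=\sigma_M(J^c)$ has a coordinate with $|\lambda_j|\ge n^{-1/2}$. The coefficients $\lambda/\lambda_j$ show that $D_j(J^c)\le n\sigma^2$. In all cases, therefore, $\sigma^{-2\nu}\le n\sum_jD_j(J^c)^{-\nu}$. Theorem~\ref{thm:moment} gives $\EE\sigma^{-2\nu}\le2n^3$, so $\sigma\ge(8n^3)^{-1/(2\nu)}$ with probability at least $3/4$.
\end{proof}

In the next two lemmas, $S_1,\dots,S_n\subseteq[n]$ are independent, and each contains each index independently with probability $p$. Call $X\subseteq[n]^2$ \emph{$v$-describable} if
\[
X=\big\{(i,j):\big|[YU^\top(UU^\top+I)^{-1}Z]_{ij}\big|>1\big\}
\]
for some real $n\times n$ matrices $Y,U,Z$ having at most $v$ nonzero entries in total.

\begin{lemma}\label{lem:count}
Let $c_1=9/\log(1/p)$ and let $n$ be large. With probability at least $1-1/n$, for every integer $v\ge0$, every $v$-describable subset of $\{(i,j):j\in S_i\}$ has size at most $c_1v\log n$.
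\end{lemma}
\begin{proof}
The case $v=0$ is trivial. For $v\ge1$, there are at most $(3n^2)^v$ choices for the positions allowed to be nonzero. Given these, clear the denominator $\det(UU^\top+I)$ and square. Membership of each $(i,j)$ is then decided by the sign of a polynomial of degree at most $4n+2$ in at most $v$ variables. By (F1), there are at most $n^{6v}$ sets that are $v$-describable. A fixed set of size above $c_1v\log n$ lies in $\{(i,j):j\in S_i\}$ with probability at most $n^{-9v}$. Finally, $\sum_{v\ge1}n^{-3v}\le1/n$.
\end{proof}

\begin{lemma}\label{lem:window}
For $n\ge2$, we have $\EE\sup_M\sum_{i=1}^n\phi_M(S_i)=O(n\log^4n)$, where $M$ ranges over admissible matrices.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:adm}(i), we may assume that $n$ is large, and the failure event of Lemma~\ref{lem:count} contributes only $O(n)$. Fix sets satisfying that lemma and any admissible $M$. Note that $\|M\|\le\sqrt{n/\rho}\le n$. We show that if too many workers had large $\phi_M(S_i)$, their receptions would contain a large set with a short description.

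Put $\eta=1/(16c_1\log n)$, and let $\Gamma=O(\log^2n)$ be the bound in Lemma~\ref{lem:adm}(ii). Define
\[
\ell=\lceil\log_2n\rceil,\qquad \xi_l=(n^6e^\Gamma)^{-l},\qquad H_0=2\log(1/\xi_{\ell+1})=O(\log^3n).
\]
Let $G(H)$ count the indices with $\phi_M(S_i)\ge H$. Fix $H\ge H_0$ with $G(H)>0$. For each such index, choose a unit vector $\lambda_i$ supported in $S_i$ with $\|M^\top\lambda_i\|\le e^{-H}$.

\emph{Step 1: a common scale.}
Let $n_i(l)$ count the entries of $\lambda_i$ exceeding $\xi_l$ in absolute value. Since $n_i(1)\ge1$ and $n_i(\ell+1)\le n$, some $l\in[\ell]$ satisfies $n_i(l+1)\le2n_i(l)$. By the pigeonhole principle, there are an index $l$, a power of two $s$, and a set $\mathcal I$ of at least $G(H)/(\ell(\ell+1))$ workers such that
\[
n_i(l)\ge s,\qquad n_i(l+1)\le4s\qquad(i\in\mathcal I).
\]
Put $\xi=\xi_{l+1}\ge e^{-H/2}$. Obtain $\bar\lambda_i$ from $\lambda_i$ by zeroing all entries of absolute value at most $\xi$. It has at most $4s$ nonzero entries, and
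\begin{equation}\label{eq:trunc}
\|\lambda_i-\bar\lambda_i\|\le\sqrt n\,\xi,\qquad \|M^\top\bar\lambda_i\|\le n^2\xi .
\end{equation}

\emph{Step 2: a few rows.}
Let $P$ project onto the left singular vectors of $M$ with singular value at most $e^{-H/2}$. By Lemma~\ref{lem:adm}(i), its rank $r$ is at most $n/(\rho H)$. Also $\|\lambda_i-P\lambda_i\|\le e^{-H/2}\le\xi$.

Among the vectors $P\lambda_i$, $i\in\mathcal I$, choose a basis of their span with the largest volume. By Cramer's rule, each of these vectors is a combination of the basis with coefficients in $[-1,1]$. Let $B$ be the $n\times n$ matrix with row $\bar\lambda_j^\top$ for each basis index $j$, and zero rows elsewhere. It has at most $4sr$ nonzero entries. For each $i\in\mathcal I$ there is a vector $a_i$ with
\begin{equation}\label{eq:basis}
\|a_i\|^2\le n,\qquad \|\bar\lambda_i-B^\top a_i\|\le(r+1)(\sqrt n+1)\xi\le n^2\xi .
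\end{equation}

\emph{Step 3: a few columns.}
By Lemma~\ref{lem:adm}(ii) and Markov's inequality, there is $J\subseteq[n]$ with
\[
\sigma_M(J^c)\ge e^{-\Gamma},\qquad \sum_{i\in\mathcal I}|J\cap\operatorname{supp}\bar\lambda_i|\le8\eta s|\mathcal I| .
\]
Indeed, a random $J$ satisfies these conditions with probabilities at least $3/4$ and $1/2$. Below, a subscript $J$ means that the coordinates or columns outside $J$ are set to zero.

\emph{Step 4: reconstruction.}
For $i\in\mathcal I$, let $b_i$ minimize
\[
\xi^{-2}\|(\bar\lambda_i-B^\top b)_J\|^2+\|b\|^2 ,
\]
and put $z=\bar\lambda_i-B^\top b_i$. By~\eqref{eq:basis}, the minimum is at most $4n^4$. Thus $\|b_i\|\le2n^2$ and $\|z_J\|\le2n^2\xi$. By~\eqref{eq:trunc}, $\|M^\top z\|\le(1+\|b_i\|_1)n^2\xi\le n^5\xi$. Therefore
\[
\|z_{J^c}\|\le e^\Gamma\|M^\top z_{J^c}\|\le e^\Gamma(n^5+2n^3)\xi .
\]
Adding the three errors gives
\begin{equation}\label{eq:recon}
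\|\lambda_i-B^\top b_i\|\le\tfrac12n^6e^\Gamma\xi=\tfrac12\xi_l .
\end{equation}

\emph{Step 5: counting.}
Let $X=\{(i,j):i\in\mathcal I,\ |(B^\top b_i)_j|>\xi_l/2\}$. By~\eqref{eq:recon}, $X$ lies in $\{(i,j):j\in S_i\}$ and $|X|\ge s|\mathcal I|$. Take $U=B_J/\xi$ and $Z=2B/\xi_l$. Let $Y$ have row $(\bar\lambda_i)_J^\top/\xi$ for $i\in\mathcal I$ and zero rows elsewhere. By the normal equations, $b_i^\top$ is row $i$ of $YU^\top(UU^\top+I)^{-1}$. Hence these matrices describe $X$, using at most $8sr+8\eta s|\mathcal I|$ nonzero entries. Lemma~\ref{lem:count} gives
\[
s|\mathcal I|\le 8c_1sr\log n+\tfrac12s|\mathcal I| .
\]
So $|\mathcal I|\le16c_1r\log n$, and $G(H)=O(n\log^3n/H)$. Since $G$ vanishes beyond $n/(2\rho)$,
\[
\sum_i\phi_M(S_i)=\int_0^\infty G(H)\,dH\le nH_0+O(n\log^4n)=O(n\log^4n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(b)]
Work on $\mathcal G$. Pad the $C$-system to length $n\lceil K/n\rceil$ with new orthonormal vectors and independent misses. This does not change $D(S_i)$. In each window of $n$ consecutive rounds, the matrix $M=(\langle m_k,w_j\rangle)_{k,j}$ is admissible.

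Let $y$ lie in the span of the $w_j$ preceding a window, and let $y'=y-\sum_{k\in S}\lambda_km_k$, where $S$ is a set of rounds in the window. The coordinates of $y'$ inside the window are $-M^\top\lambda$, so $\|\lambda\|\le e^{\phi_M(S)}\|y'\|$. Hence
\[
\|y\|\le\|y'\|+\sqrt{n/\rho}\,\|\lambda\|\le2\sqrt{n/\rho}\;e^{\phi_M(S)}\|y'\| .
\]
Start from $y=w_0$ and apply this to successive windows $W$, using the coefficients that attain $D(S_i)$. We obtain
\[
\log\frac1{D(S_i)}\le\sum_W\Big(\log\frac{4n}\rho+2\phi_{M_W}(S_i\cap W)\Big).
\]
The misses are independent of $\mathcal G$. By Lemma~\ref{lem:window}, the average of the left side over uninformed workers has conditional expectation $O(\lceil K/n\rceil\log^4n)$. Jensen's inequality and~\eqref{eq:reduce} finish the proof. The factor $3/8$ accounts for $\PP(\mathcal G)$ and the fraction of uninformed workers.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:replay}(b)}
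On $\mathcal G$, the freshly compressed messages give a $C$-system of length at most $K$, as in Appendix~\ref{app:many}. Fix any outcome, and suppose that message $j$ is sent $r_j$ times, so that $\sum_jr_j\le K$. Put $a=\log(1/\eps)$, $b=\log(1/\rho)$ and $\nu=\sqrt{\log(K+1)/(abK)}$. For large $K$ we have $\nu\le1$.

Let an auxiliary set $F$ contain each message independently with probability $1-\rho^\nu\le\nu b$. Theorem~\ref{thm:moment} and Jensen's inequality give
\[
\EE_F\Big[a\sum_{j\in F}r_j+\log\frac1{D(F^c)}\Big]\le ab\nu K+\frac{\log(K+1)}\nu=2\sqrt{abK\log(K+1)}=:\Lambda .
\]
So some $F$ satisfies $\eps^{|Z|}D(F^c)\ge e^{-\Lambda}$, where $Z$ is the set of rounds carrying a message of $F$.

For large $n$, the law of large numbers shows that the following holds with probability at least $3/4$: for each of the $2^K$ sets $Z\subseteq[K]$, at least a fraction $\eps^{|Z|}/2$ of the uninformed workers miss every round in $Z$. For the set found above, these workers have squared error at least $D(F^c)$. With probability at least $1/2$, the average squared error over all workers is therefore at least $e^{-\Lambda}/4$. \qed

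\subsection{Proof of Lemma~\ref{lem:forest}}
If $\eps\ge\beta$, then $\theta=1$. The estimate is the average of $N$ independent unbiased estimates of $v$, each with second moment at most $(1+C)\|v\|^2/p$. It suffices to take $N=\lceil(1+C)/(p\delta)\rceil$.

If $\eps<\beta$, then $\rho=p^\theta$. The forest has at most $2p^{-s}/(1-\sqrt p)$ nodes. Let $H$ be the number of nodes on the worker's chosen path. The path depends only on the misses, so by~\eqref{eq:contract} the mean squared error is at most $\EE[\rho^H]\|v\|^2$.

Fix $j\le s$ and one tree. Let $Z$ count its nodes of depth $j$ whose whole path is received, so that $\EE Z=p^jN_j/N_1$. At most $N_j^2/(N_1N_i)$ ordered pairs of nodes of depth $j$ have their last common ancestor at depth $i$. Both paths of such a pair are received with probability $p^{2j-i}$. Consequently,
\[
\frac{\EE Z^2}{(\EE Z)^2}\le N_1\sum_{i=1}^j\frac1{N_ip^i}\le\frac{N_1\,p^{(s-j)/2}}{1-\sqrt p}.
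\]
We have $\PP(Z>0)\ge(\EE Z)^2/\EE Z^2$, and the $N_1$ trees are independent. Hence $\PP(H<j)\le\exp(-(1-\sqrt p)p^{-(s-j)/2})$, and
\[
\EE\rho^H\le\rho^s+\sum_{j=1}^s\rho^{j-1}\PP(H<j)
\le\rho^s\Big(1+\sum_{l\ge0}\rho^{-l-1}e^{-(1-\sqrt p)p^{-l/2}}\Big)=:c\rho^s .
\]
The series converges. Take the least $s\ge1$ with $c\rho^s\le\delta$. The number of rounds is $O(p^{-s})=O(\rho^{-s/\theta})=O(\delta^{-1/\theta})$. \qed

\subsection{Proof of part (a) of Theorems~\ref{thm:many}--\ref{thm:replay}}\label{app:upper}
For Algorithm~\ref{alg}, define
\[
X_t=\EE\|x^t-x^*\|^2,\quad
H_t=\frac1n\sum_i\EE\|h_i^t-\nabla f_i(x^*)\|^2,\quad
E_t=\frac1n\sum_i\EE\|\hat x_i^t-x^t\|^2,
\]
and $\Psi_t=X_t+(4\gamma^2/\alpha^2)H_t$. Since $4\gamma^2/\alpha^2=1/(36L^2)$, Assumption~\ref{as:f} gives $\Psi_0\le2$.

\begin{lemma}\label{lem:outer}
With any of the three routines, $\Psi_{t+1}\le(1-2\tau)\Psi_t+12\tau\kappa^2E_t$.
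\end{lemma}
\begin{proof}
Put
\[
B=\EE\langle\nabla f(x^t)-\nabla f(x^*),x^t-x^*\rangle,\qquad
U=\frac1n\sum_i\EE\|\nabla f_i(\hat x_i^t)-\nabla f_i(x^*)\|^2 .
\]
Strong convexity gives $B\ge\mu X_t$. Smoothness and cocoercivity give $U\le2LB+2L^2E_t$.

For fixed vectors $h,g,u$, the variance decomposition gives, as in~\cite[Lemma 1]{dore},
\[
\EE\|h+\alpha Q_i(g-h)-u\|^2\le(1-\alpha)\|h-u\|^2+\alpha\|g-u\|^2+\alpha\big(\alpha(1+C_q)-1\big)\|g-h\|^2 .
\]
The last term vanishes, so $H_{t+1}\le(1-\alpha)H_t+\alpha U$.

Since $h^t=\frac1n\sum_ih_i^t$, the conditional mean of $\hat g^t$ is $\frac1n\sum_i\nabla f_i(\hat x_i^t)$. Jensen's inequality and Assumption~\ref{as:Q} give $\EE\|\hat g^t-\nabla f(x^*)\|^2\le U+2C_q(U+H_t)$. The proximal map is nonexpansive and $x^*=\prox_{\gamma R}(x^*-\gamma\nabla f(x^*))$. Hence
\[
X_{t+1}\le X_t-2\gamma B+2\gamma L\sqrt{X_tE_t}+\gamma^2\big((1+2C_q)U+2C_qH_t\big).
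\]

Add $4\gamma^2/\alpha^2$ times the bound on $H_{t+1}$. The coefficient of $U$ is $\gamma^2(5+6C_q)\le\gamma/(2L)$, and that of $H_t$ is at most $(1-\alpha/2)4\gamma^2/\alpha^2$. Using $2L\sqrt{X_tE_t}\le\mu X_t/2+2L^2E_t/\mu$, we obtain
\[
\Psi_{t+1}\le\Big(1-\frac{\gamma\mu}2\Big)X_t+\Big(1-\frac\alpha2\Big)\frac{4\gamma^2}{\alpha^2}H_t+\gamma L(1+2\kappa)E_t .
\]
The claim follows from $\gamma\mu=4\tau\le\alpha$ and $\kappa\ge1$.
\end{proof}

We prove by induction that, for $t\le T$,
\begin{equation}\label{eq:induct}
\Psi_t\le2\zeta^t,\qquad E_t\le\frac{\zeta^t}{6\kappa^2}.
\end{equation}
These bounds hold at $t=0$, and at $t=T$ they give $\Err\le5\zeta^T$. Suppose they hold up to $t$. Lemma~\ref{lem:outer} gives $\Psi_{t+1}\le2\zeta^{t+1}$, so $\EE\|x^{j+1}-x^j\|^2\le8\zeta^j$ for $j\le t$. It remains to bound $E_{t+1}$ and count the rounds for each routine.

\textbf{Forest.}
A worker's error is the sum of its estimation errors. Lemma~\ref{lem:forest} and Minkowski's inequality give
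\[
\sqrt{E_{t+1}}\le\sum_{j\le t}\sqrt{8\delta_j\zeta^j}
\le\frac{\tau\zeta^{T/2}}{\sqrt{96}\,\kappa}\sum_{j\ge0}\zeta^{j/4}
\le\frac{\zeta^{T/2}}{\sqrt6\,\kappa},
\]
where we used $1-\zeta^{1/4}\ge\tau/4$. The number of rounds is $O(\sum_{t<T}\delta_t^{-1/\theta})=O(\zeta^{-T/\theta})$.

\textbf{Round robin.}
By~\eqref{eq:contract}, each round devoted to a worker multiplies its mean squared distance from $x^{t+1}$ by at most $p\rho+\eps=1-p\beta$. Thus $E_{t+1}\le17(1-p\beta)^m\zeta^t$. Any constant $m$ with $17(1-p\beta)^m\le\zeta/(6\kappa^2)$ suffices. The number of rounds is $mnT$.

\textbf{Replay.}
Let $y^t$ be the reference model after $t$ iterations. Choose a constant $m$ with $17\rho^m\le\zeta/(24\kappa^2)$. By~\eqref{eq:contract}, the same induction gives $\EE\|y^{t+1}-x^{t+1}\|^2\le\zeta^{t+1}/(24\kappa^2)$, and every increment of $y$ so far has second moment at most $17$. A worker misses all copies of an increment with probability $\eps^N$, independently of that increment. By Minkowski's inequality,
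\[
\EE\|\hat x_i^{t+1}-y^{t+1}\|^2\le17m^2T^2\eps^N\le\frac{\zeta^T}{24\kappa^2}
\]
for a suitable $N=O(T)$. Together, the two estimates give the bound on $E_{t+1}$ in~\eqref{eq:induct}. The number of rounds is $mNT=O(T^2)$.

In each case, take the largest $T\ge0$ that fits within $K$ rounds. The error $5\zeta^T$ is then $O(K^{-\theta})$, $O(e^{-cK/n})$ and $O(e^{-c\sqrt K})$, respectively. \qed

\end{document}
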